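\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\NoGo}{\textsc{NoGo}}
\newcommand{\GNoGo}{\textsc{Graph NoGo}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\B}{\,\mathsf{B}\,}
\newcommand{\W}{\,\mathsf{W}\,}
\newcommand{\BH}{\,[\mathsf{B}]\,}
\newcommand{\WH}{\,[\mathsf{W}]\,}
\newcommand{\e}{\,\mathord{\cdot}\,}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\down}{\mathord{\downarrow}}

\title{\NoGo{} is \PSPACE-complete on a single row}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  \noindent
  Burke, Davies, and Tennenhouse \cite{BDT} proved that \NoGo{} is
  \PSPACE-complete on square grids and on subcubic graphs. We show that, under
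  normal play, it is already \PSPACE-complete on $1\times n$ boards, for
  positions reachable from the empty board. This determines the complexity of
  normal play for every bound on the degree, and gives hardness on every class
  of graphs that contains all paths. The reduction routes no logical signals
  between distant gadgets. It writes binary numbers into the chilled values of
  separate stretches of the row, and the difficulty lies in playing their sum.
\end{abstract}

\section{Introduction}

\NoGo{} is the placement game obtained from \textsc{Go} by forbidding captures
and passes. Two players, Black and White, alternately put stones of their
colour on empty points. A maximal connected set of stones of one colour is a
\emph{group}, and an empty point next to it is a \emph{liberty}. After each
move, every group on the board must still have a liberty. We work throughout
under normal play, so the first player with no legal move loses. Played on the
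vertices of an arbitrary graph, the game is called \GNoGo. The decision problem
asks whether Black, moving first, wins from a given position.

Burke and Hearn \cite{BH} proved this problem \PSPACE-complete on planar
graphs. Burke, Davies, and Tennenhouse \cite{BDT} did the same for square
grids, where they also treated mis\`ere play, and for bipartite graphs of
maximum degree 3. Those reductions draw a circuit or a formula on the board,
and so they depend on branching. The remaining case, maximum degree 2, is
essentially the game on a single row. Known as \textsc{Linear NoGo}, it has
been studied for its own sake: Du and M\"uller \cite{DM} used its tendency to
break into independent pieces to solve the empty boards up to $1\times39$. We
show that arbitrary positions on a row are nevertheless as hard as positions on
any graph.

\begin{theorem}
  \label{thm:row}
  Under normal play, \NoGo{} is \PSPACE-complete on positions reachable from an
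  empty $1\times n$ board.
\end{theorem}

The closest result of this kind that we know for a related placement game is
due to Davies and Kutner \cite{DK}, who proved that \textsc{Fjords} is
\PSPACE-complete on subcubic trees. They convert points scored in the
Maker--Breaker game \textsc{Incidence} \cite{Bagan} into saved moves, building
on a hardness result of Hilaire, Montfort, and Oijid for forests. We also pass
through a scoring game, but its variables must be arranged along paths, and we
have to prove it hard from scratch.

For this we follow the plan of Wolfe's proof that \textsc{Go} endgames are
\PSPACE-hard \cite{Wolfe}. That proof uses the \emph{chilling} operator of
Berlekamp and Wolfe \cite{BW}, which taxes each move by one point, to obtain
games with finely adjustable fractional values. It then appeals to the hardness
of sums of small games, which goes back to Morris \cite{Morris}, Yedwab
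\cite{Yedwab}, and Moews \cite{Moews}. Our main task is to produce such
fractions on a row, where a player is free to play in the middle of any
structure that we build. We use a sequence of moves that are each worth exactly
the tax. Between consecutive moves lies a small game, which contributes $*$ or
$0$ according to who made them. Each such star selects one half of an interval,
so that the whole sequence spells out a binary expansion, much as a
\textsc{Hackenbush} string does.

Burke, Davies, and Tennenhouse verified the two hardness conditions in the C123
framework of Johnson et al.\ \cite{C123}. Theorem~\ref{thm:row} shows that the
remaining condition, tractability for bounded treewidth, fails even on paths,
unless $\mathsf{P}=\PSPACE$. Their results left the complexity on
$H$-subgraph-free graphs open whenever every component of $H$ is a path or a
subdivided claw. We settle all of these cases except those in which every
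component is a path (Corollary~\ref{cor:forbidden}). We make no claim about
mis\`ere play, or about who wins on the empty row.

\section{Normal play on a single row}

We use standard normal-play theory \cite{Siegel}, with Black as Left. The
source of our reduction is a scoring game in the sense of Milnor \cite{Milnor}.

A \emph{claiming game} is a non-decreasing integer-valued function $\Phi$ of
finitely many Boolean variables. The players alternately claim variables, Black
setting them to 1 and White to 0, until none is left. Black maximises the final
value of $\Phi$ and White minimises it. Write $L(\Phi)$ and $R(\Phi)$ for the
optimal results with Black and White starting, respectively. An extra claim
never harms the player who makes it, so $R(\Phi)\le L(\Phi)$.

We say that $v$ \emph{outranks} $u$ if changing $(v,u)$ from $(0,1)$ to $(1,0)$
never decreases $\Phi$. In that case, claiming $v$ leaves a function that is
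pointwise at least as good for the claimer as the one left by claiming $u$,
once the surviving variable is renamed. So neither player needs to claim $u$
while $v$ is available.

A \emph{chain} of length $\ell\ge1$ is a claiming game of the form
\[
  2c+(c\wedge u_0\wedge v_1)
  +\sum_{i=1}^{\ell}\bigl(v_i+g_i(v_i,u_i)+g_i'(u_i,v_{i+1})\bigr),
\]
where each of $g_i$ and $g_i'$ is $\wedge$ or $\vee$. Here $v_{\ell+1}$ is the
constant 0, and we require $g_\ell=g_\ell'=\wedge$. We call the variables $v_i$
\emph{heavy} and the variables $u_i$ \emph{light}. Note that $c$ outranks
$u_0$. A \emph{chain sum} is a sum of chains on disjoint sets of variables,
plus an integer $\kappa$ given in unary. We prove the following lemma in
Section~\ref{sec:chains}, after showing how to play a chain sum on a row.

\begin{lemma}
  \label{lem:chains}
  It is \PSPACE-hard to decide whether a given chain sum $\Phi$ has
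  $L(\Phi)\ge1$.
\end{lemma}

We write positions as words, with $\mathsf B$ and $\mathsf W$ for stones, and
dots or numerals for empty points. Removing a stone from a legal position
leaves a legal position, so an illegal move never becomes legal later. An empty
point between two stones of one colour is an \emph{eye}; only the player of
that colour can fill it. An empty point between stones of opposite colours is
\emph{shared}. If both neighbouring groups have another liberty, then either
player can fill it. Otherwise neither ever can, and we call it \emph{frozen}.

A black \emph{hub} $[\mathsf B]$ is the word $\B\e\B\e\cdots\e\B$ with $M$
eyes, and a white hub $[\mathsf W]$ is defined likewise. As with the ropes of
\cite{DD,BDT}, we take $M$ so large that nobody can afford to use one up. On
each side of a hub we put a shared point, called a \emph{port}. The owner of a
hub can fill all $M$ of its eyes if a port stays empty, but only $M-1$ if both
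ports are filled.

The \emph{signal} of a port is 1 if its eventual state is the one that Black
prefers (filled at a white hub, empty at a black hub), and 0 otherwise. A hub
with signals $s$ and $t$ therefore adds $-M+h_{\mathsf W}(s,t)$ or
$M+h_{\mathsf B}(s,t)$ to Black's lead in moves, according to its colour, where
\[
  h_{\mathsf W}(s,t)=st,\qquad h_{\mathsf B}(s,t)=-(1-s)(1-t).
\]
Both functions are non-decreasing. Between the hubs we place the gadgets of
Figure~\ref{fig:gadgets}. We first describe their \emph{intended} behaviour,
and deal with other lines of play in the proof of Lemma~\ref{lem:simulation}.

\begin{figure}[htb]
  \[
  \begin{array}{ll}
    \text{LINK}  & \WH 1\B 2\WH,\qquad \BH 1\W 2\BH,\qquad \WH 1\B 2\W 3\BH\\[3pt]
    \text{LIGHT} & \WH 1\B 2\;3\W 4\BH\\[3pt]
    \text{HEAVY} & \WH 1\B 2\W 3\B 4\;5\;6\B 7\WH\\[3pt]
    \text{START} & \W\e\B 1\;2\;3\B 4\W 5\BH\\[3pt]
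    \text{END}   & \BH\e\W
  \end{array}
  \]
  \caption{The gadgets, shown with their adjacent hubs. Consecutive gadgets
  share a hub. LINK and LIGHT may also be reflected. The unnumbered points in
  START and END are frozen.}
  \label{fig:gadgets}
\end{figure}

In a LINK between hubs of one colour, filling either port freezes the other. In
the third kind of LINK, filling 2 freezes both ports, whereas filling one port
freezes 2 and leaves the other port available. Thus the two signals of a LINK
are complementary, and whoever moves there first chooses which of them is 1. We
call such a choice a \emph{fork}.

A LIGHT gadget represents a variable $u_i$ with $i\ge1$. Black claims it by
playing at 3, and White by playing at 2. Both signals are intended to equal
$u_i$.

A HEAVY gadget represents a variable $v_i$. Its points 1, 2, and 3 form another
fork. The first move among them sets $z=1$ if it is at 2, freezing 1 and 3.
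Otherwise it sets $z=0$, freezing 2. Port 1 then has signal $1-z$. Until the
fork is set, both players can play at 1 or at 2, whatever happens at the other
points. Black claims $v_i$ at 5, and White at 6. The intended signal of port 7
is $v_i$. The intended \emph{yield}, meaning Black's lead in moves left inside
the gadget at the end, is $v_i+zv_i$.

The START gadget represents both $c$ and $u_0$. Its intended signal is
$c\wedge u_0$ and its intended yield is $2c$. The port of END has signal 1, so
the last hub has $h_{\mathsf B}=0$. The intended yields of LINK, LIGHT, and END
are 0.

To lay out a chain, we write START, then the sequence
\[
  \text{LINK},\quad\text{HEAVY},\quad\text{LINK},\quad\text{LINK},\quad\text{LIGHT}
\]
once for each $i=1,\dots,\ell$, and then END. Between a heavy variable $q$ and
the signal $p$ of the nearest LIGHT or START on either side, there are exactly
two forks. We call this pair a \emph{wire}. With the forks suitably named $y$
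and $z$, the wire contributes
\[
  h(p,y)+h'(1-y,1-z)+zq.
\]
Here $h$ belongs to the hub that receives $p$, and $h'$ to the hub between the
two forks. To the right of a HEAVY gadget, the term $zq$ comes from the white
hub at port 7. To its left, that term comes from the yield. The possible
contributions are as follows.
\[
\begin{array}{cc|cc|cc|c}
  h & h' & (y,z)=(0,0) & (1,1) & (1,0) & (0,1) & \text{target}\\ \hline
  h_{\mathsf W} & h_{\mathsf W} & 1   & p+q   & p & q     & p\vee q\\
  h_{\mathsf B} & h_{\mathsf W} & p   & q     & 0 & p+q-1 & p\wedge q\\
  h_{\mathsf W} & h_{\mathsf B} & 0   & p+q-1 & p & q     & p\wedge q\\
  h_{\mathsf B} & h_{\mathsf B} & p-1 & q-1   & 0 & p+q-1 & (p\vee q)-1
\end{array}
\]
Each row has two properties.
\begin{itemize}
  \item[(W1)] One of the conditions $y=z$ and $y\ne z$ gives at least the
    target for all $p$ and $q$. The other gives at most the target for all $p$
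    and $q$.
  \item[(W2)] For fixed $p$ and $q$, three of the four entries equal the
    target. Hence some value of $y$ gives the target whatever $z$ is.
\end{itemize}

In a wire to the left of a HEAVY gadget we always have $h'=h_{\mathsf W}$. The
wire after START therefore has target $c\wedge u_0\wedge v_1$. We orient the
LIGHT gadget for $u_i$ so that its right-hand hub is black if $g_i'=\wedge$,
and white if $g_i'=\vee$. The hub between the two consecutive LINKs can have
either colour, and we choose it so that this wire has target $g_i$ or $g_i-1$.

We lay out each chain of $\Phi$ in this way. We also add a \emph{reserve}: a
hub with no ports and a suitable number of eyes, which gives its owner one move
fewer than it has eyes. Let $\kappa'$ be $\kappa$ plus the number of wires of
the fourth kind. We choose the reserve so that, together with all the terms
$\pm M$, it gives Black a lead of $\kappa'$. If every gadget behaves as
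intended and every wire meets its target, then Black's total lead is exactly
the final value of $\Phi$. We take $M=N+|\kappa'|+3$, where $N$ is the number
of hubs in the chains plus the number of empty points in the gadgets.

Finally, words that meet in stones of opposite colours are played
independently, since no group or liberty crosses the junction. Where two ends
have the same colour, we insert $\B\e\B$ or $\W\e\W$, in which nobody can move.
So all the pieces fit on one row of polynomial length. Call this position
$G(\Phi)$.

\begin{lemma}
  \label{lem:simulation}
  Let $x$ be a number with $0<x<1$. Black wins $G(\Phi)-x$ moving first if and
  only if $L(\Phi)\ge1$.
\end{lemma}

\begin{proof}
  Let $P$ be Black if $L(\Phi)\ge1$, and White otherwise. Let $Q$ be the
  opponent. We give a winning strategy for $P$, assuming for now that every hub
  keeps at least one eye.

  Player $P$ maintains a play of $\Phi$. If the variable of a LIGHT gadget is
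  unclaimed, then any move by $Q$ in that gadget is recorded as claiming it.
  The same holds for a move at 4, 5, 6, or 7 in a HEAVY gadget. A move by $Q$
  in START claims $c$ if it is unclaimed, and otherwise claims $u_0$ if that is
  unclaimed. On each turn, $P$ follows the first applicable rule below.
  \begin{enumerate}
    \item If $Q$ has just set a fork in a previously untouched wire, set its
      other fork favourably, using (W1).
    \item If a variable is unclaimed, make an optimal claim in $\Phi$, never
      taking $u_0$ before the corresponding $c$. If that claim needs no stone
      (see START below), apply the rules again.
    \item If a wire is untouched, set its fork $y$ using (W2).
    \item Make any legal move on the board that does not fill an eye.
  \end{enumerate}
  Consider the first turn of $P$ on which no rule applies, and call the
  position then \emph{quiet}. All variables have been claimed and all forks
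  set, and every empty shared point is frozen. Since extra claims do no harm,
  the recorded value of $\Phi$ is at least 1 if $P$ is Black, and at most 0 if
  $P$ is White. We now check that the signals and yields in the quiet position
  are at least as good for $P$ as intended, with one harmless exception. This
  is clear for LINK and END.

  We need one observation. \emph{If $P$ is Black, then White has no move left
  in the three-point run of a HEAVY or START gadget.} Indeed, if two adjacent
  points of the run were empty, then Black could play at the one next to the
  end of the run. So every empty point of the run is shared or an eye. The only
  possible white eye is the middle of $\B\W\e\W\B$, which White cannot fill.

  \medskip\noindent\emph{LIGHT.} Reflecting the gadget and exchanging colours
  preserves it, so suppose that $P$ is Black. If Black claimed at 3, then 4 is
  frozen. The eye at 2 keeps 1 available, so 1 has been filled. Both signals
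  are 1, and White has no move. If White claimed, we need only show that White
  has no move left. Points 2 and 3 are not both empty, or Black could play at
  2. The only possible white eye is at 3, and filling it requires 4 to be
  empty. But if both were empty, then 4 would not be frozen.

  \medskip\noindent\emph{HEAVY.} Suppose that $P$ is Black. If $v_i=0$, the
  observation suffices. If $v_i=1$, then Black played at 5 and has eyes at 4
  and 6, so 7 has been filled. Black can fill one of these eyes, and can fill
  both when $z=1$, since 3 is then frozen.

  Suppose that $P$ is White. If $v_i=0$, then White played at 6, freezing 7.
  Points 4 and 5 are not both empty, or White could play at 5. A black eye at 4
  would require a black stone at 5, which would capture 6. So Black has no move
  left. If $v_i=1$, then at most two of 4, 5, and 6 are empty, or White could
  play at 5. So Black has at most two moves, as required when $z=1$. Now let
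  $z=0$, and suppose that Black can make two moves. The occupied point of the
  run must be black, since it would otherwise be captured. The black groups
  next to 3 and 7 then have liberties in the run. Point 2 is empty, so neither
  3 nor 7 can be frozen, and both have been filled. Black's second move would
  therefore leave a group without a liberty, a contradiction.

  \medskip\noindent\emph{START.} When $c=0$, a claim of $u_0$ by $P$ needs no
  stone. Suppose that $P$ is Black. If $c=0$, the observation suffices. Black
  claims $c$ by playing at 2. This makes two eyes, both of which can be filled
  because of the frozen point on the left. Black claims $u_0$ after this by
  playing at 4, which freezes 5 and gives signal 1.

  Suppose that $P$ is White. White claims $c$ by playing at 3. This freezes 4,
  so 5 is eventually filled and the signal is 0. Black has no move left, just
  as in HEAVY. If instead $c=1$, then the yield is at most 2, since White could
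  play at 2 if the whole run were empty. This suffices when $u_0=1$. When White
  comes to claim $u_0$, the gadget contains just one new stone. If that stone
  is not at 4, then White fills 5 unless it is already filled, and the signal
  is 0. If it is at 4, then White plays at 2, making 1 and 3 shared. This is
  the exception: the signal is 1 instead of 0, which gains Black at most one
  move, but the yield is 0 instead of 2.

  \medskip
  The hub terms are non-decreasing in the signals, and rules 1 and 3 have made
  each wire at least as good for $P$ as its target. Any hub or reserve eye that
  $Q$ has filled only helps $P$. The moves that we have counted for $P$ all
  fill eyes, and $Q$ can no longer interfere with them. So the quiet board has
  value at least 1 if $P$ is Black, and at most 0 if $P$ is White. Moves by $Q$
  in the number $-x$ have only changed it in favour of $P$. Hence $P$ wins.

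  It remains to justify the assumption about hubs. If $Q$ ever fills a total of
  $M-1$ hub eyes, then $P$ abandons the rules and simply fills eyes. Player $P$
  is sure of $M-1$ moves in each of their hubs, and so leads by at least
  $M-1-N-|\kappa'|=2$ moves. Again $P$ wins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:row}]
  A play lasts at most $n$ moves, so the problem is in \PSPACE. For hardness,
  we replace the number $x$ in Lemma~\ref{lem:simulation} by an infinitesimal
  that can be put on the board. In the word
  \[
    \W 1\;2\B 3\W\e\B,
  \]
  a White move at 2 leaves 0. The other legal moves are White at 1, Black at 2,
  and either player at 3, and each leaves $*$. So the word has value
  $\{*\mid 0,*\}=\down$.

  We use a standard bound, whose proof is short. Suppose that every sequence of
  moves in $G$ has length at most $d$. Then:
  \begin{itemize}
    \item[(a)] if the Right stop of $G$ is at most 0, then $G\not\ge(3d+1)\up$;
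    \item[(b)] if the Left stop of $G$ is at most 0, then $G\le(3d+4)\up$.
  \end{itemize}
  Both are clear if $G$ equals a number. Otherwise we induct on $d$. Statement
  (a) follows from (b) for a Right option that attains the stop. For (b), no
  Left option of $G$ is at least $(3d+4)\up$, by (a) for that option. Also $G$
  is not at least the Right option $(3d+3)\up+*$ of that sum, by (a) for $G$
  and the inequality $2\up+*>0$.

  Given a chain sum $\Phi$, let $d$ be the number of empty points of $G(\Phi)$,
  and append $3d+4$ copies of the word above. If $L(\Phi)\le0$, then
  $G(\Phi)\le x$ for every positive number $x$. Its Left stop is thus at most
  0, and by (b) Black loses moving first on the extended row. If $L(\Phi)\ge1$,
  then Black wins $G(\Phi)-\frac12$ moving first. Black then also wins on the
  extended row, whose value is greater. Lemma~\ref{lem:chains} gives hardness.

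  Replacing a stone by several consecutive stones of its colour does not change
  the game, so we can make the numbers of black and white stones equal. As
  noted in \cite{BDT}, the position is then reachable with Black to move,
  because its stones can be placed in any alternating order.
\end{proof}

On graphs of maximum degree at most 1, every component has value 0 or $*$, and
the winner is found by a parity count. So hardness begins exactly at maximum
degree 2. We also obtain the following strengthening of the forbidden-subgraph
result of \cite{BDT}.

\begin{corollary}
  \label{cor:forbidden}
  Let $\mathcal H$ be a fixed finite family of graphs, none of which is a
  disjoint union of paths. Under normal play, \GNoGo{} is \PSPACE-complete on
  $\mathcal H$-subgraph-free graphs. The same holds if the members of
  $\mathcal H$ are forbidden as minors or as induced subgraphs.
\end{corollary}

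\begin{proof}
  Every minor of a path is a disjoint union of paths. So each of these classes
  contains all paths, and Theorem~\ref{thm:row} applies.
\end{proof}

\section{Hardness of chain sums}
\label{sec:chains}

To prove Lemma~\ref{lem:chains}, we turn claiming games into normal-play games
by chilling. We then find the chilled values of certain chains, and show that
sums of these values are hard to play.

All numbers below are dyadic rationals. Write $G\lesssim H$ if
$G\le H+\varepsilon$ for every number $\varepsilon>0$, and $G\approx H$ if
$G\lesssim H\lesssim G$. A number $x$ \emph{fits} a game if no Left option is
at least $x$ and no Right option is at most $x$. We use two standard theorems
\cite[Chapter~II]{Siegel}.
\begin{itemize}
  \item \emph{Simplicity.} A game equals a number if and only if some number
    fits it, and it then equals the simplest number that does.
  \item \emph{Translation.} We have $G+x=\{G^L+x\mid G^R+x\}$ if $x$ is a
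    number and $G$ does not equal a number, or if $x$ is an integer and $G$
    does not equal an integer.
\end{itemize}

\subsection{Chilling}

For a claiming game $\Phi$ with no variables, let $f(\Phi)$ be its integer
value. Otherwise put
\[
  f(\Phi)=\{f(\Phi^L)-1\mid f(\Phi^R)+1\},
\]
where $\Phi^L$ and $\Phi^R$ range over the results of one claim by Black and by
White. The next lemma is a version, for claiming games, of facts about chilling
from \cite{BW}; see also \cite{Johnson}.

\begin{lemma}
  \label{lem:chill}
  Let $\Phi$ and $\Psi$ be claiming games on disjoint sets of variables.
  \begin{enumerate}
    \item[(i)] For every integer $k$, we have $f(\Phi)\le k$ if and only if
      $L(\Phi)\le k$, and $f(\Phi)\ge k$ if and only if $R(\Phi)\ge k$.
    \item[(ii)] $f(\Phi+\Psi)=f(\Phi)+f(\Psi)$.
    \item[(iii)] If $v$ outranks $u$, then each player's option in $f(\Phi)$ of
      claiming $u$ is dominated by that of claiming $v$.
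  \end{enumerate}
\end{lemma}

\begin{proof}
  We induct on the number of variables; the case of none is trivial. By
  induction, no Left option of $f(\Phi)$ is at least $k$ precisely when every
  $R(\Phi^L)$ is at most $k$, that is, when $L(\Phi)\le k$. Dually, no Right
  option is at most $k$ precisely when $R(\Phi)\ge k$. Since
  $R(\Phi)\le L(\Phi)$, the integer $k$ fits if and only if
  $L(\Phi)=R(\Phi)=k$. If some integer fits, then it is the only one, $f(\Phi)$
  equals it, and (i) follows. If none does, then (i) follows by translating
  $f(\Phi)$ by $-k$.

  The same two cases give $f(\Phi+k)=f(\Phi)+k$ by induction, which is (ii)
  when one summand has no variables. When both have variables, the two sides of
  (ii) have equal options by induction. Finally, $f$ respects pointwise
  inequalities between functions, again by induction, and this gives (iii).
\end{proof}

We will want to remove half-integer constants from our values. Translation does
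not always allow this, so we record three situations in which it is safe.

\begin{lemma}
  \label{lem:shift}
  Let $\mathcal A$ and $\mathcal B$ be non-empty finite sets of games, let $C$
  be a multiple of $\frac12$, and put
  $H=\{\mathcal A+C\mid\mathcal B+C\}-C$.
  \begin{enumerate}
    \item[(i)] If all members of $\mathcal A$ and $\mathcal B$ are
      infinitesimal, then $H=\{\mathcal A\mid\mathcal B\}$, and $H$ is
      infinitesimal.
    \item[(ii)] Let $a<b$ be consecutive multiples of $2^{-j}$, where $j\ge1$.
      If the numbers that fit $\{\mathcal A\mid\mathcal B\}$ form the interval
      $(a,b)$, $[a,b)$, or $(a,b]$, then $H$ equals $(a+b)/2$, $a$, or $b$,
      respectively.
    \item[(iii)] Suppose that $\{U\mid V\}$ does not equal a number. Suppose
      that $A\lesssim U$ for all $A\in\mathcal A$ and $V\lesssim B$ for all
      $B\in\mathcal B$, with $\approx$ for at least one member of each set.
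      Then $H\approx\{U\mid V\}$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Adding $C$ to all options adds $C$ to the set of numbers that fit. In (i),
  only 0 can fit $\{\mathcal A\mid\mathcal B\}$. If it does, then both games
  are 0. If not, then translation applies and both stops are 0. In (ii), $a+C$
  and $b+C$ are again consecutive multiples of $2^{-j}$, and simplicity gives
  the result. In (iii), for $\varepsilon>0$, translation gives
  \[
    \{U\mid V\}+C+\varepsilon=\{U+C+\varepsilon\mid V+C+\varepsilon\}.
  \]
  This is at least $\{\mathcal A+C\mid\mathcal B+C\}$, by comparison of
  options. The lower bound is symmetric.
\end{proof}

\subsection{Writing numbers along a chain}

\begin{lemma}
  \label{lem:values}
  Let $H$ be either of the following games:
  \begin{enumerate}
    \item[(i)] $\{0\mid z\}$, where $z$ is a number with $-\frac12<z<0$;
    \item[(ii)] $\{0\mid\{b\mid b-2\delta\}\}$, where $\delta$ is a power of
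      $\frac12$ and $b$ is a multiple of $4\delta$ with $-\frac12<b<0$.
  \end{enumerate}
  In time polynomial in the binary length of the parameters, we can construct a
  chain $\Phi$ and a multiple $C$ of $\frac12$ such that $f(\Phi)\approx H+C$.
  Moreover, $0\le C\le2\ell+1$, where $\ell$ is the length of the chain.
\end{lemma}

A small example shows the mechanism. Suppose that White has claimed $c$ and
that every operation is $\wedge$. After constants are removed, the part of the
chain to the left of $v_1$ is worth $-\frac12$ if Black claims $v_1$, and 0 if
White does. The variable $u_1$ adds $*$ if Black claims both $v_1$ and $v_2$,
and adds nothing otherwise. So the part to the left of $v_2$ is worth
\[
  \{-\tfrac12+*\mid0\}=-\tfrac12
  \qquad\text{or}\qquad
  \{-\tfrac12\mid0\}=-\tfrac14,
\]
according as Black or White claims $v_2$. The interval $[-\frac12,0]$ has been
replaced by its lower half. Using $\vee$ on both sides of $u_1$ would have put
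the star on the other option and selected the upper half. We must show that
this continues along a long chain, even though its variables may be claimed in
any order.

\begin{proof}[Proof of Lemma~\ref{lem:values}]
  Call $(g_k,g_k')$ the \emph{type} of step $k$. Put $v_0=0$ and give step 0
  the type $(\wedge,\wedge)$, so that it describes the term
  $c\wedge u_0\wedge v_1$ when $c=1$. For $0\le i<j\le\ell+1$, let
  \[
    \Phi_{ij}(x,y)=\sum_{i<k<j}v_k
      +\sum_{i\le k<j}\bigl(g_k(v_k,u_k)+g_k'(u_k,v_{k+1})\bigr),
  \]
  with $v_i=x$ and $v_j=y$ fixed. Let $\gamma_k$ be half the number of
  occurrences of $\vee$ in the type of step $k$, and define
  \[
    C_{ij}(x,y)=\frac{x+y}{2}+(j-i-1)+\sum_{i\le k<j}\gamma_k,
    \qquad
    N_{ij}(x,y)=f(\Phi_{ij}(x,y))-C_{ij}(x,y).
  \]
  Now take all the terms of the chain to the left of $v_j$, with $v_j=y$ fixed
  and the term $v_j$ itself omitted. We write their chilled value as
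  $Z_j(y)+C_{0j}(0,y)$ when $c=0$, and as $Y_j(y)+C_{0j}(0,y)+1$ when $c$ is
  unclaimed. Thus
  \[
    f(\Phi)=Y_{\ell+1}(0)+C,\qquad C=C_{0,\ell+1}(0,0)+1\le2\ell+1.
  \]

  For $k\ge1$, an unclaimed heavy neighbour of $u_k$ outranks it. Indeed,
  exchanging their values gains 1 from the heavy variable's own term, preserves
  their common term, and loses at most 1 in the other term containing $u_k$.
  Likewise $u_0$ is outranked by $c$ or, once $c$ is claimed, by $v_1$. So by
  Lemma~\ref{lem:chill}(iii), we may ignore claims of light variables in any of
  these games that contains an unclaimed heavy variable or an unclaimed $c$.

  Setting $v_k=s$ splits the game into two summands, scores $s$, and incurs a
  tax adjustment of $1-2s$. Our constants satisfy
  \begin{equation}
    \label{eq:constants}
    C_{ik}(x,s)+C_{kj}(s,y)+s+(1-2s)=C_{ij}(x,y).
  \end{equation}
  So all the options of each game carry the same constant, and we can use
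  Lemma~\ref{lem:shift}. We list options with this constant removed.

  \medskip\noindent\emph{The games $N_{ij}$.} The game $\Phi_{i,i+1}(x,y)$ has
  one variable. Its two outcomes are integers with average $C_{i,i+1}(x,y)$. If
  they differ by 0 or 1, then its chilled value is this average. If they differ
  by 2, then it is the average plus $*$. Hence $N_{i,i+1}(x,y)=0$, except that
  it equals $*$ at
  \[
    (x,y)=
    \begin{cases}
      (1,1)&\text{for type }(\wedge,\wedge),\\
      (0,0)&\text{for type }(\vee,\vee),\\
      (0,1)&\text{for type }(\vee,\wedge).
    \end{cases}
  \]
  We use no other type. By induction, \eqref{eq:constants}, and
  Lemma~\ref{lem:shift}(i), every $N_{ij}(x,y)$ is infinitesimal, and for
  $j\ge i+2$ we have
  \begin{equation}
    \label{eq:N}
    N_{ij}(x,y)=\{N_{ik}(x,1)+N_{kj}(1,y)\mid N_{ik}(x,0)+N_{kj}(0,y)\}_{i<k<j}.
  \end{equation}

  If steps $i,\dots,j-1$ all have type $(\wedge,\wedge)$, then
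  \begin{equation}
    \label{eq:and}
    N_{ij}(0,1)\le0\qquad\text{and}\qquad N_{ij}(1,1)\not\ge0.
  \end{equation}
  This is clear for one step. For more steps, by induction, each Left option of
  $N_{ij}(0,1)$ is at most some $N_{kj}(1,1)$, and so is not at least 0. Also,
  $N_{ij}(1,1)$ has the Right option $N_{i+1,j}(0,1)\le0$. This proves
  \eqref{eq:and}. Symmetrically, $N_{ij}(0,0)\not\le0$ if all these steps have
  type $(\vee,\vee)$.

  \medskip\noindent\emph{The games $Z_j$.} Call the types $(\wedge,\wedge)$ and
  $(\vee,\vee)$ \emph{pure}. Put $[a_1,b_1]=[-\frac12,0]$. Let
  $[a_{j+1},b_{j+1}]$ be the lower half of $[a_j,b_j]$ if step $j$ has type
  $(\wedge,\wedge)$, and the upper half if it has type $(\vee,\vee)$. We claim
  that, if steps $1,\dots,j-1$ are pure, then
  \begin{equation}
    \label{eq:Z}
    Z_j(1)=a_j\qquad\text{and}\qquad Z_j(0)=b_j.
  \end{equation}
  For $j=1$ the underlying function is identically 0, so $Z_1(y)=-y/2$, as
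  required. Assuming \eqref{eq:Z} up to $j$, the Left and Right options of
  $Z_{j+1}(y)$ are, respectively,
  \[
    a_k+N_{k,j+1}(1,y)\qquad\text{and}\qquad b_k+N_{k,j+1}(0,y)
    \qquad(1\le k\le j).
  \]
  The intervals are nested, so every number in $(a_j,b_j)$ fits, and no number
  outside $[a_j,b_j]$ does.

  Suppose that step $j$ has type $(\wedge,\wedge)$; the other pure type is
  symmetric. Taking $k=j$ shows that $b_j$ is a Right option, so it does not
  fit. If $y=0$, then $a_j$ is likewise a Left option, and
  Lemma~\ref{lem:shift}(ii) gives $Z_{j+1}(0)=(a_j+b_j)/2=b_{j+1}$. If $y=1$,
  then $a_j$ does fit. A Left option with $a_k<a_j$ is less than $a_j$. If
  $a_k=a_j$, then steps $k,\dots,j$ all have type $(\wedge,\wedge)$, so that
  option is not at least $a_j$, by \eqref{eq:and}. Hence
  $Z_{j+1}(1)=a_j=a_{j+1}$, proving \eqref{eq:Z}.

  For (i), choose pure steps $1,\dots,\ell-1$ so that $z$ is the midpoint of
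  $[a_\ell,b_\ell]$. The last step has type $(\wedge,\wedge)$, so
  $Z_{\ell+1}(0)=z$.

  For (ii), choose pure steps $1,\dots,\ell-2$ so that
  $[a_{\ell-1},b_{\ell-1}]=[b-4\delta,b]$, and give step $\ell-1$ the type
  $(\vee,\wedge)$. Then $N_{\ell-1,\ell}(x,y)$ has the value that type
  $(\vee,\vee)$ would give at $(x,1-y)$. By \eqref{eq:N}, the same is true of
  every $N_{k\ell}(x,y)$. So the preceding calculation applies with the two
  values of $y$ exchanged, and
  \[
    Z_\ell(1)=b,\qquad Z_\ell(0)=b-2\delta.
  \]
  Now $Z_{\ell+1}(0)$ has the Left option $b$ and the Right option $b-2\delta$.
  Its other Left options are infinitesimally close to numbers $a_k<b$, and its
  other Right options to numbers $b_k\ge b$. By Lemma~\ref{lem:shift}(iii),
  $Z_{\ell+1}(0)\approx\{b\mid b-2\delta\}$.

  \medskip\noindent\emph{The games $Y_j$.} For both constructions, we show by
  induction that
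  \[
    Y_j(y)\approx\{0\mid Z_j(y)\},
  \]
  where $y=0$ if $j=\ell+1$. No number fits the right-hand side, since
  $Z_j(y)\lesssim0$. A claim of $c$ contributes $2-1$ for Black and $0+1$ for
  White, which accounts for the extra constant 1 in the definition of $Y_j$. So
  these claims give the Left option $N_{0j}(0,y)\approx0$ and the Right option
  $Z_j(y)$. For $1\le k<j$, the claims of $v_k$ give the options
  \begin{align*}
    Y_k(1)+N_{kj}(1,y)&\approx\{0\mid Z_k(1)\}\lesssim0,\\
    Y_k(0)+N_{kj}(0,y)&\approx\{0\mid Z_k(0)\}\gtrsim Z_j(y).
  \end{align*}
  The last inequality holds because
  $Z_j(y)\lesssim b_k\lesssim\{0\mid b_k\}$, except for $k=\ell$ in
  construction (ii). In that case it holds because
  $\{b\mid b-2\delta\}\le\{0\mid b-2\delta\}$. Lemma~\ref{lem:shift}(iii)
  completes the induction, and one more application gives
  $Y_{\ell+1}(0)\approx H$. Each pure step encodes one binary digit, so the
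  construction takes polynomial time.
\end{proof}

\subsection{Sums of switches}

We reduce from a form of the \emph{partition game} used in \cite{Wolfe}. An
instance consists of integers $w_0,\dots,w_m$ in binary, with $m$ odd. The
players alternately choose signs $\eta_1,\dots,\eta_m\in\{1,-1\}$ in this
order, Black first. Black wins if $w_0+\sum_j\eta_jw_j=0$.

We recall why this is \PSPACE-hard. Given a quantified 3-CNF formula, allot one
decimal digit to each clause. Represent a literal by the number with a 1 in the
digit of each clause containing it. In quantifier order, Black (for $\exists$)
or White (for $\forall$) picks one of the two literals of each variable. Then,
twice for each clause, Black picks either 0 or a unit in its digit. No carries
occur, so Black can force every digit of the total to be 3 precisely when the
formula is true. Choices between 0 and 0 make the turns alternate, beginning
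and ending with Black. If the $j$th choice is between $X_j$ and $X_j'$ and the
target is $X$, put $w_j=X_j-X_j'$ and $w_0=\sum_j(X_j+X_j')-2X$.

The argument below adapts the reductions to sums of switches in
\cite{Yedwab,Moews,Wolfe}. We cannot simply quote them, because the follow-up
switch in Lemma~\ref{lem:values}(ii) must have a power of two as its size. We
get around this by storing the integers $w_j$ in separate, fixed switches.

\begin{proof}[Proof of Lemma~\ref{lem:chains}]
  Write $\pm t$ for the switch $\{t\mid-t\}$ of \emph{size} $t$. Let
  \[
    A(T,\delta)=\{T\mid\{-T+\delta\mid-T-\delta\}\}.
  \]
  This behaves like a switch of size $T$, except that White's move leaves a new
  switch $\pm\delta$ behind.

  Take an instance of the partition game, and a power of two $D\ge2$ that
  exceeds every $2|w_j|$. Put $\delta_{m+1}=0$, and for $0\le j\le m$ put
  \[
    \delta_j=2^{m-j}D,\qquad
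    \varphi_j=\frac{\delta_j+\delta_{j+1}}2-w_j,
  \]
  so that $\delta_{j+1}<\varphi_j<\delta_j$. Let
  $\Delta=\sum_j(\delta_j+\varphi_j)$, and let $K$ be the least power of two
  exceeding $4\Delta$. Put $d_i=\delta_i$ for $1\le i\le m$, and
  $d_{m+1}=\delta_0$. For $1\le i\le m+1$, define
  \[
    S_i=2(m+2-i)K,\qquad T_i=S_i+K+d_i/2.
  \]
  Consecutive terms of $T_1>S_1>T_2>\dots>S_{m+1}>0$ differ by more than
  $2\Delta$. Consider the sum
  \[
    \Sigma=\sum_{i=1}^{m+1}\bigl(A(T_i,d_i)+(\pm T_i)+(\pm S_i)\bigr)
      +\sum_{j=0}^m(\pm\varphi_j).
  \]
  Call the components of sizes $T_i$ and $S_i$ \emph{large}, and the switches
  of sizes $\delta_j$ and $\varphi_j$ \emph{small}.

  Let the players move alternately, Black first, in components that are not yet
  numbers, until only numbers remain. Let $V$ be the optimal final total. By
  translation, moves in numbers can be deleted whenever some component is not a
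  number. So, by induction, Black moving first wins $\Sigma-x$ for every number
  $x<V$, and loses it for every number $x>V$. We now compute $V$.

  Suppose that the large components remaining at some stage have sizes
  $t_1\ge t_2\ge\cdots$. By always taking the largest, the player to move gains
  a net amount of at least $t_1-t_2+t_3-\cdots$ from them. The opponent can
  hold the gain to this amount in the same way. The small switches contribute
  at most $\Delta$ in absolute value over the whole game. Hence a move that
  worsens the mover's optimal net gain from the large components by more than
  $2\Delta$ is not optimal. If $t_1>t_2$, then any move other than taking $t_1$
  worsens it by at least $2(t_1-t_2)$. If $t_1=t_2>t_3>t_4$, then any move
  outside the three largest components worsens it by at least $2(t_3-t_4)$.
  Here missing sizes count as 0.

  It follows that optimal play can be taken to proceed in rounds
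  $i=1,\dots,m+1$. The player who starts round $i$ must take a component of
  size $T_i$ or $S_i$. In the first case, the opponent must take the other
  component of size $T_i$, and the starter must then take $\pm S_i$. The
  starter thereby gains $S_i$, decides whether $\pm d_i$ is created, and hands
  over the move. Taking $\pm S_i$ first is no better. The opponent could then
  take a component of size $T_i$ and force the starter to take the other,
  reaching one of the same two positions.

  Let $e_j$ be 1 if $\pm\delta_j$ is created, and 0 otherwise. We have shown
  that the players choose $e_1,\dots,e_m$ alternately, Black first, and that
  White then chooses $e_0$. Black now moves first on the small switches, and
  gains the alternating sum of their sizes. This is the measure of the set of
  $t>0$ for which an odd number of sizes are at least $t$. Exactly
  $r_j=e_0+\dots+e_j+j$ of the sizes are at least $\delta_j$. So the interval
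  $(\delta_{j+1},\delta_j)$ contributes $\delta_j-\varphi_j$ if $r_j$ is odd,
  and $\varphi_j-\delta_{j+1}$ if $r_j$ is even. In both cases this equals
  $(\delta_j-\delta_{j+1})/2-(-1)^{r_j}w_j$. Put
  \[
    \eta_j=(-1)^{e_1+\dots+e_j+j},\qquad
    \theta=\frac{\delta_0}2+\sum_{i=1}^{m+1}(-1)^{i-1}S_i.
  \]
  The final total is then
  \[
    \theta-(-1)^{e_0}\Bigl(w_0+\sum_{j=1}^m\eta_jw_j\Bigr).
  \]
  Choosing $e_j$ amounts to choosing $\eta_j$, and White's choice of $e_0$
  makes the total $\theta-|w_0+\sum_j\eta_jw_j|$. Thus $V=\theta$ if Black wins
  the partition game, and $V\le\theta-1$ otherwise.

  It remains to realise $\Sigma$ by chains. Let $\lambda$ be the largest power
  of $\frac12$ with $\lambda T_1<\frac14$. Let $\Sigma'$ be obtained from
  $\Sigma-\theta+\frac12$ by multiplying every number in its description by
  $\lambda$. The optimal total in $\Sigma'$ is $\lambda/2$ if Black wins the
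  partition game, and at most $-\lambda/2$ otherwise. We have
  \[
    \pm t=t+\{0\mid-2t\},\qquad
    A(T,\delta)=T+\{0\mid\{b\mid b-2\delta\}\}\quad\text{with }b=\delta-2T.
  \]
  Moreover, $d_i-2T_i=-2(S_i+K)$ is a negative multiple of $4d_i$. So
  Lemma~\ref{lem:values} supplies a chain for each non-number component of
  $\Sigma'$, up to a known number and an infinitesimal.

  We correct the resulting numerical offset as follows. Two copies of
  $\{0\mid z\}$ sum to $z$. Hence eight copies of the chain for $\{0\mid z\}$
  contribute $4z$, an integer, and an infinitesimal. A suitable
  $z\in[-\frac14,0)$ therefore corrects the fractional part of the offset. The
  constant $\kappa$ corrects the integer part, which is polynomially bounded.
  We have constructed, in polynomial time, a chain sum $\Phi$ with
  $f(\Phi)\approx\Sigma'$, by Lemma~\ref{lem:chill}(ii).

  If Black wins the partition game, then
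  $f(\Phi)\ge\Sigma'-\lambda/4\not\le0$. Otherwise
  $f(\Phi)\le\Sigma'+\lambda/4\le0$. By Lemma~\ref{lem:chill}(i), Black wins
  the partition game if and only if $L(\Phi)\ge1$.
\end{proof}

\end{document}
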